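# Unbiased Estimation with Square Root Convergence: An Exact Criterion and the Optimal Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhee and Glynn remove the bias from a sequence of approximations by truncating a telescoping sum at an independent random index, and they give a sufficient condition for finite variance. We replace their condition by a necessary and sufficient one, which remains valid when the index depends on the simulated path. We then find the best path-dependent index and a formula for its work-variance product. Applied to conditional expectations, the resulting estimator is locally asymptotically minimax among all algorithms that use the simulator as a black box, biased or not. This determines exactly when such algorithms can achieve square root convergence, and with what constant. For stochastic differential equations, we obtain square root convergence for discontinuous and unbounded payoffs whose approximations have strong order arbitrarily close to zero.

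## 1 Introduction

Averaging independent copies of an unbiased estimator gives an error of order $c^{-1/2}$ for a budget $c$, provided that the variance and the expected work per copy are finite. Their product, the *work-variance product*, is the variance in the corresponding central limit theorem (Glynn and Whitt 1992). Often the goal is $\alpha=\mathbf EY$ for a random variable (rv) $Y$ of which only approximations $Y_1,Y_2,\dots$ can be generated. McLeish (2011) and Rhee and Glynn (2015) construct an unbiased estimator in this situation by stopping the telescoping series at a random index $N$. Theorem 1 of Rhee and Glynn (2015) states that, for $N$ independent of the approximations, this *coupled-sum estimator* is unbiased and square integrable if

$$\sum_{n\ge1}\|Y-Y_n\|_2^2/a_{n+1}<\infty,\tag{1}$$

where $a_n=\mathbf P(N\ge n)$.

Their principal application is to functionals of the stochastic differential equation (SDE)

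$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\tag{2}$$

with $Y_n$ computed from $2^n$ time steps. If $\|Y-Y_n\|_2$ is of order $2^{-pn}$, then (1) is compatible with finite expected work exactly when the strong order $p$ exceeds $1/2$.

Later work has followed two main lines. The first refines the randomization. Vihola (2018) gives sufficient conditions for a wide class of unbiased estimators, including ones based on stopping times. He also shows that stratified versions asymptotically match the multilevel Monte Carlo (MLMC) method of Giles (2008). Kahalé (2020) and Cui et al. (2021) give fast algorithms for optimizing an independent index, and He and Zheng (2026) study sample allocation for the single-term estimator. For finitely many levels, Schaden and Ullmann (2020) find the best linear unbiased estimator.

The second line changes the approximations by using additional structure. Examples are antithetic sampling (Giles and Szpruch 2014), selective refinement for indicator payoffs (Elfverson et al. 2016, Haji-Ali et al. 2022), and exact sampling of uniformly elliptic diffusions (Blanchet and Zhang 2020, Blanchet et al. 2026).

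We return to the general setting of (1) and ask what can be achieved at best. Let $\mathcal F_n$ be the information available after $n$ steps of one run of the simulator, and let $T_n$ be the cost of these steps. The answer is given by

$$K_*=\frac12\int_0^\infty\inf_\tau\Big\{\mathbf E\,\mathbf{var}(Y\mid\mathcal F_\tau)+u^2\,\mathbf ET_\tau\Big\}\frac{du}{u^2},\tag{3}$$

where the infimum is over finite stopping times. We prove the following.

- Condition (1) can be replaced by a weaker condition that is necessary and sufficient, even for path-dependent $N$ (Theorem 1).
- The least work-variance product of a coupled-sum estimator is $K_*^2$, and an explicit rule attains it (Theorem 2).
- No black-box algorithm has a smaller local asymptotic minimax constant, even if it is biased, nonlinear, or adaptive across runs. If $K_*=\infty$, none achieves square root convergence locally uniformly (Theorem 3).

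The decisive order of convergence turns out to be that of the *mean conditional standard deviation* of $Y$, which can be much higher than the strong order. For example, consider a first order SDE scheme and a Lipschitz statistic of $X(1)$ with bounded density. We obtain square root convergence for every piecewise monotone function of that statistic with a finite moment of order greater than two (Theorem 4).

Several ingredients have precedents. For finitely many stages, the martingale expansion in Section 2 and the efficiency of conditional expectations for a *given* sampling design are standard in the theory of monotone missing data (Robins et al. 1994, Tsiatis 2006). The reduction of monotone control to a family of stopping problems appears in Baldursson and Karatzas (1997). Our optimal rule uses an index of the type introduced by Gittins (1979), and we treat its running minimum as in Weber (1992). The lower bound uses the van Trees inequality (Gill and Levit 1995). To our knowledge, the converse in Theorem 1, the optimal path-dependent rule, the constant (3) with its matching lower bound, and Theorem 4 for unbounded payoffs are new.

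Section 2 computes the variance, and Section 3 optimizes the randomization. Section 4 proves the lower bound, and Section 5 gives a rule that is easy to implement and applies it to SDEs.

## 2 A Path-Dependent Randomization and Its Exact Variance

A *run* of the simulator is a sequence $(\xi_n:n\ge1)$ of random vectors. Put $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$, with $\mathcal F_0$ trivial. Generating $\xi_n$ after its predecessors costs $t_n\ge1$, and $T_n=t_1+\dots+t_n$, with $T_0=0$. For (2), $\xi_n$ may be the discretized path with step $2^{-n}$, or any summary of it.

Throughout, $Y\in L^2(\mathcal F_\infty)$, $\mathbf{var}\,Y>0$, $Y_n\in L^2(\mathcal F_n)$, and $Y_n\to Y$ in $L^2$. For bookkeeping we put $Y_0=\alpha$. The estimator does not use $Y_0$.

A *rule* is a sequence $S=(S_n:n\ge1)$ such that $S_n$ is $\mathcal F_{n-1}$-measurable,

$$1=S_1\ge S_2\ge\dots\ge0,\qquad S_n\to0\ \text{ a.s.}$$

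Draw a uniform rv $U$ on $(0,1)$, independently of the run, and carry out step $n$ if and only if $S_n>U$. The number $N$ of steps is finite, and $\mathbf P(N\ge n\mid\mathcal F_\infty)=S_n$. The estimator and its expected work are

$$Z=Y_1+\sum_{n=2}^N\frac{Y_n-Y_{n-1}}{S_n},\qquad \mathbf ET_N=\sum_{n\ge1}t_n\mathbf ES_n.\tag{4}$$

Positive deterministic rules give the coupled-sum estimator of Rhee and Glynn. Define

$$w_n=\frac1{S_{n+1}}-\frac1{S_n},\qquad V(S)=\sum_{n\ge1}\mathbf E\big[(Y-Y_n)^2w_n\big].\tag{5}$$

We use the conventions $1/0=\infty$ and $0\cdot\infty=0$, and we set $w_n=0$ when $S_n=0$. Note that $w_n$ is $\mathcal F_n$-measurable.

**Theorem 1.** *Let $S$ be a rule.*

*a) $V(S)<\infty$ if and only if $Z\in L^2$ and $\mathbf E[Z\mid\mathcal F_\infty]=Y$. In that case $Z$ is unbiased and*

$$\mathbf{var}\,Z=\mathbf{var}\,Y+V(S).\tag{6}$$

*b) Suppose that every $S_n$ is a.s. positive, and that either $S$ is deterministic or $Y_n\to Y$ a.s. Then $Z\in L^2$ if and only if $V(S)<\infty$.*

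Since $w_n\le1/S_{n+1}$, condition (1) implies $V(S)<\infty$. The converse fails even for deterministic rules. Suppose that $t_n=1$ and $\|Y-Y_n\|_2=n^{-r}$ with $1/2<r\le1$. By the Cauchy-Schwarz inequality, no $N$ with finite mean satisfies (1). Yet $S_n=n^{-b}$ with $1<b<2r$ has finite work and $V(S)<\infty$.

For path-dependent rules, the useful feature of (5) is that the error at step $n$ counts only on those paths where the rule decreases at that step. The rules constructed below rely on this.

*Proof of Theorem 1.* We first fix the run and write $\mathbf E_U$ for expectation over $U$. Let $m=\sup\{n:S_n>0\}\le\infty$. For finite $n\le m$ put $\rho_n=\mathbb I(N\ge n)/S_n$, and for $n<m$ put $D_n=\rho_{n+1}-\rho_n$. For $k\le n$ we have $\mathbf E_U\rho_k\rho_n=1/S_k$, and $\rho_1=1$. Hence $D_n$ is orthogonal to $\rho_1,\dots,\rho_n$, the $D_n$ are centered and mutually orthogonal, and $\mathbf E_UD_n^2=w_n$. Summation by parts gives

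$$Z=y+\sum_{1\le n<m}(y-Y_n)D_n.\tag{7}$$

This holds for $y=Y_m$ if $m<\infty$. If $m=\infty$, it holds for every real $y$, because $\rho_n=0$ for $n>N$.

Suppose that $\sum_n(y-Y_n)^2w_n<\infty$. If $m<\infty$, this forces $y=Y_m$, since $w_m=\infty$. So (7) applies in either case, and its series converges in mean square as well as pointwise. Therefore

$$\mathbf E_UZ=y,\qquad \mathbf E_U(Z-y)^2=\sum_n(y-Y_n)^2w_n.\tag{8}$$

Conversely, suppose that $\mathbf E_UZ^2<\infty$, and let $y=\mathbf E_UZ$. If $m<\infty$, then $y=Y_m$ by (7). For $n<m$, let

$$Z_n=Y_1+\sum_{k=2}^n(Y_k-Y_{k-1})\rho_k.$$

This rv has mean $Y_n$ and is orthogonal to $D_n$. The difference $Z-Z_n$ vanishes on $\{N\le n\}$, while $D_n=w_n$ on $\{N>n\}$. Thus $\mathbf E_U[ZD_n]=(y-Y_n)w_n$. Bessel's inequality now gives $\sum_n(y-Y_n)^2w_n<\infty$, and (8) holds again.

Averaging (8) over the run proves both implications in part a, together with (6).

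For part b, suppose that $Z\in L^2$ and put $Y'=\mathbf E[Z\mid\mathcal F_\infty]$. By (8),

$$\sum_n\mathbf E[(Y'-Y_n)^2w_n]<\infty.$$

Each $w_n$ is finite and $\sum_nw_n=\infty$. Hence $\liminf_n|Y'-Y_n|=0$ a.s., and for deterministic $S$ also $\liminf_n\|Y'-Y_n\|_2=0$. Under either hypothesis it follows that $Y'=Y$, so $V(S)<\infty$. □

## 3 The Optimal Rule for N

We now minimize the work-variance product over all rules. No monotonicity or convexity of the errors is assumed. Put $R_n=\mathbf E[(Y-Y_n)^2\mid\mathcal F_n]$, so that $R_0=\mathbf{var}\,Y$. Let $\mathcal T$ be the set of finite stopping times $\tau\ge0$ with $\mathbf E(R_\tau+T_\tau)<\infty$. For $\theta>0$ define

$$\Phi(\theta)=\inf_{\tau\in\mathcal T}\mathbf E[R_\tau+\theta T_\tau],\qquad K=\frac12\int_0^\infty\frac{\Phi(u^2)}{u^2}\,du.\tag{9}$$

The best reduction in error per unit of further work, as seen from step $n\ge0$, is

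$$\gamma_n=\operatorname*{ess\,sup}_{\tau\in\mathcal T,\ \tau>n}\ \frac{R_n-\mathbf E[R_\tau\mid\mathcal F_n]}{\mathbf E[T_\tau-T_n\mid\mathcal F_n]}.\tag{10}$$

Clearly $\gamma_n\le R_n$. Taking deterministic $\tau\to\infty$ shows that $\gamma_n\ge0$ and $\gamma_0>0$. Put $g_n=\min_{0\le k\le n}\gamma_k$. Since $\mathbf Eg_n\le\mathbf ER_n\to0$, the sequence

$$S_n^*=\sqrt{g_{n-1}/\gamma_0}\tag{11}$$

is a rule.

**Theorem 2.** *Every rule with $V(S)<\infty$ satisfies $\mathbf{var}\,Z\cdot\mathbf ET_N\ge K^2$. For the rule $S^*$,*

$$\mathbf{var}\,Y+V(S^*)=\sqrt{\gamma_0}\,K\quad\text{in }(0,\infty],\tag{12}$$

*and if $K<\infty$, its expected work is $K/\sqrt{\gamma_0}$. Thus a rule with finite $V(S)$ and finite expected work exists if and only if $K<\infty$, and in that case $S^*$ is optimal.*

We use one standard fact about optimal stopping (Chow et al. 1971, Chapter 4).

**Result 1.** *Let $(G_n:n\ge0)$ be adapted, integrable and non-negative, with $G_n\to\infty$ a.s. Consider the finite stopping times $\tau$ with $\mathbf EG_\tau<\infty$. The first $n$ for which $G_n\le\operatorname{ess\,inf}_{\tau>n}\mathbf E[G_\tau\mid\mathcal F_n]$ is such a stopping time, and it minimizes $\mathbf EG_\tau$.*

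*Proof of Theorem 2.* Given a rule and $u>0$, let $\tau_u$ be the number of indices $n$ with $S_n>u$. This is a finite stopping time, because $\{\tau_u\le n\}=\{S_{n+1}\le u\}$. It equals $n\ge1$ when $S_{n+1}\le u<S_n$, and it equals $0$ when $u\ge1$. Tonelli's theorem gives

$$\mathbf{var}\,Y+V(S)=\int_0^\infty\mathbf ER_{\tau_u}\frac{du}{u^2},\qquad \mathbf ET_N=\int_0^\infty\mathbf ET_{\tau_u}\,du.\tag{13}$$

Suppose that both quantities are finite. For each $\lambda>0$, Theorem 1 and (13) yield

$$\mathbf{var}\,Z+\lambda^2\mathbf ET_N\ge\int_0^\infty\Phi(\lambda^2u^2)\frac{du}{u^2}=2\lambda K.$$

The choice $\lambda^2=\mathbf{var}\,Z/\mathbf ET_N$ proves the lower bound. If $\mathbf ET_N=\infty$, the bound is trivial.

Now apply Result 1 to $G_n=R_n+\theta T_n$. By (10), its stopping condition is a.s. equivalent to $\gamma_n\le\theta$. So the infimum defining $\Phi(\theta)$ is attained by

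$$\nu(\theta)=\inf\{n\ge0:\gamma_n\le\theta\}.$$

The function $\Phi$ is concave, non-decreasing and bounded by $R_0$. The line $\theta'\mapsto\mathbf ER_{\nu(\theta)}+\theta'\mathbf ET_{\nu(\theta)}$ lies above $\Phi$ and touches it at $\theta$. Hence $\Phi'(\theta)=\mathbf ET_{\nu(\theta)}$ for almost every $\theta$.

Put $I(u)=u^{-2}\mathbf ER_{\nu(u^2)}$ and $J(u)=\mathbf ET_{\nu(u^2)}$. Then

$$I(u)+J(u)=\frac{\Phi(u^2)}{u^2},\qquad J(u)-I(u)=\frac{d}{du}\frac{\Phi(u^2)}u\quad\text{a.e.}$$

Integrating both identities over $(v,\infty)$, with $v>0$, we obtain

$$\int_v^\infty I=\frac12\int_v^\infty\frac{\Phi(u^2)}{u^2}du+\frac{\Phi(v^2)}{2v},\qquad
\int_v^\infty J=\frac12\int_v^\infty\frac{\Phi(u^2)}{u^2}du-\frac{\Phi(v^2)}{2v}.$$

If $K=\infty$, the first formula shows that $\int_0^\infty I=\infty$. If $K<\infty$, then

$$\frac{\Phi(v^2)}{2v}\le\int_v^{2v}\frac{\Phi(u^2)}{u^2}\,du\to0\qquad\text{as }v\downarrow0,$$

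so $\int_0^\infty I=\int_0^\infty J=K$.

Finally, the rule $S^*$ has $\tau_u=\nu(\gamma_0u^2)$. After a change of variable, the two integrals in (13) become $\sqrt{\gamma_0}\int_0^\infty I$ and $\gamma_0^{-1/2}\int_0^\infty J$. This proves the remaining claims. □

When the $R_n$ are deterministic, each ratio in (10) is a weighted average of the ratios for deterministic times. The rule $S^*$ is then deterministic, and it solves the optimization problem in Section 3 of Rhee and Glynn (2015). Any gain from path dependence therefore comes from randomness in the conditional errors.

We may also optimize over the approximations. Each $R_n$ is minimized by taking $Y_n$ to be $M_n=\mathbf E[Y\mid\mathcal F_n]$, and this choice turns $K$ into the constant $K_*$ of (3). Thus $K_*^2$ is the least work-variance product over all adapted approximations and all rules with $V(S)<\infty$. The next result gives simple bounds for it.

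**Proposition 1.** *Let $s_n=\mathbf{var}(Y\mid\mathcal F_n)^{1/2}$. Then*

$$\sup_{n\ge0}\sqrt{T_{n+1}}\,\mathbf Es_n\ \le\ K_*\ \le\ \sum_{n\ge0}\sqrt{t_{n+1}}\,\mathbf Es_n.$$

*Proof.* Take $Y_n=M_n$, so that $R_n=s_n^2$ is a supermartingale. For $\tau\in\mathcal T$ we have $\mathbf ER_\tau\ge\mathbf E[R_n;\tau\le n]$, and $T_\tau\ge T_{n+1}$ on $\{\tau>n\}$. Hence $\Phi(u^2)\ge\mathbf E\min(s_n^2,u^2T_{n+1})$. The lower bound follows from $\int_0^\infty\min(s^2/u^2,T)\,du=2s\sqrt T$.

Denote the sum in the upper bound by $\Sigma$, and assume that it is finite. Put $\lambda=s_0/\sqrt{t_1}$ and

$$S_{n+1}=\min\{S_n,\ s_n/(\lambda\sqrt{t_{n+1}})\}.$$

The expected work is at most $\Sigma/\lambda$, which also shows that $S_n\to0$. If $w_n>0$, the minimum is attained by its second entry, so $s_n^2w_n\le\lambda\sqrt{t_{n+1}}\,s_n$. Also $s_0^2=\lambda\sqrt{t_1}\,s_0$. Thus $\mathbf{var}\,Z\le\lambda\Sigma$, and Theorem 2 gives $K_*\le\Sigma$. □

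Suppose that $t_n=2^n$ and that $\mathbf Es_n$ is of order $2^{-rn}$. Then $K_*$ is finite for $r>1/2$ and infinite for $r<1/2$.

For an independent index, the larger quantity $\|s_n\|_2$ is the obstacle. Indeed, suppose that $\|s_n\|_2^2\ge\delta2^{-n}$ for all $n$ and some $\delta>0$. Then any approximations and any deterministic rule satisfy

$$V(S)\ge\delta\sum_{n\ge1}2^{-n}w_n=\delta\sum_{k\ge2}2^{-k}(1/S_k-1).\tag{14}$$

Finite expected work forces $S_k=O(2^{-k})$, which makes this series diverge.

## 4 A Lower Bound for All Black-Box Algorithms

An *algorithm* has access to independent runs with a common law $\mathbf Q$. At each move it selects a run and reveals its next entry, paying $t_n$ for an $n$'th entry. Its choices, its decision to stop, and its output $\hat\alpha$ are arbitrary measurable functions of the revealed entries and of independent internal randomness. We write $W$ for its total work. The target is $\mathbf E_{\mathbf Q}Y$, where $Y$ is regarded as a fixed function of the run.

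A lower bound must involve more than one law, since an algorithm could otherwise simply print $\alpha$. For $0<\eta<1$, let $\mathcal N_\eta$ be the set of laws $\mathbf Q\ll\mathbf P$ with $|d\mathbf Q/d\mathbf P-1|\le\eta$. Define

$$\mathcal R(c,\eta)=\inf\ \sup_{\mathbf Q\in\mathcal N_\eta}\mathbf E_{\mathbf Q}(\hat\alpha-\mathbf E_{\mathbf Q}Y)^2,$$

where the infimum is over algorithms with $\mathbf E_{\mathbf Q}W\le c$ for all $\mathbf Q\in\mathcal N_\eta$. These algorithms may be designed with full knowledge of $\mathbf P$.

**Theorem 3.** *For every $\eta\in(0,1)$, whether or not $K_*$ is finite,*

$$K_*^2\le\liminf_{c\to\infty}c\,\mathcal R(c,\eta)\le\limsup_{c\to\infty}c\,\mathcal R(c,\eta)\le(1+\eta)^2K_*^2.$$

*If $K_*<\infty$, the upper bound is achieved by averaging independent copies of (4) with $Y_n=M_n$ and $S=S^*$. This estimator is unbiased under every $\mathbf Q\in\mathcal N_\eta$.*

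Some methods, including MLMC and the single-term estimator, generate level $n$ without paying for all earlier levels. When $t_n=2^n$ we have $T_n<2t_n$, so these methods can be carried out in our model at no more than twice their cost. The lower bound then applies to them with $K_*^2/2$ in place of $K_*^2$. The model does not cover methods that choose the simulator's random inputs or branch a partly generated run.

The main step is to find a perturbation of $\mathbf P$ that moves $\alpha$ at a rate close to $K_*$, while no way of stopping a run yields more than one unit of information per unit of work. In the rest of this section, $R_n$, $\gamma_n$, $g_n$ and $S^*$ refer to the approximations $M_n$. Put $d_n=M_n-M_{n-1}$. Since $R_n=\mathbf E[\sum_{j>n}d_j^2\mid\mathcal F_n]$, Tonelli's theorem turns (12) into

$$\sum_{n\ge1}\mathbf E\big[d_n^2/S_n^*\big]=\sqrt{\gamma_0}\,K_*,\qquad\text{that is,}\qquad\sum_{n\ge1}\mathbf E\big[d_n^2/\sqrt{g_{n-1}}\,\big]=K_*.\tag{15}$$

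**Proposition 2.** *For each $k\in(0,K_*)$ there exist $m<\infty$ and a bounded $\mathcal F_m$-measurable rv $h$ such that $\mathbf Eh=0$, $\mathbf E[hY]>k$, and*

$$\mathbf Eh_\tau^2\le\mathbf ET_\tau\tag{16}$$

*for every finite stopping time $\tau$, where $h_n=\mathbf E[h\mid\mathcal F_n]$.*

*Proof.* We begin with the square integrable rv

$$h=\sum_{n=1}^m\frac{d_n}{\sqrt{g_{n-1}+1/m}}.$$

It is centered, and $\mathbf E[hY]=\sum_{n\le m}\mathbf E[d_n^2/\sqrt{g_{n-1}+1/m}\,]$. By (15) and monotone convergence, this exceeds $k$ for large $m$.

To check (16), we may assume that $\tau\le m$. We split $\{1,\dots,\tau\}$ at the times when $\gamma$ reaches a new minimum. With $g_{-1}=\infty$, define for $0\le j<m$

$$H_j=\{\tau>j,\ \gamma_j<g_{j-1}\}\in\mathcal F_j,\qquad \kappa_j=\inf\{n>j:\ n\ge\tau\text{ or }\gamma_n<\gamma_j\}.$$

The intervals $(j,\kappa_j]$ for which $H_j$ occurs partition $\{1,\dots,\tau\}$, and $g_{n-1}=\gamma_j$ for $n$ in such an interval. Each $\kappa_j$ is a bounded stopping time greater than $j$. Therefore (10) gives

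$$\mathbf E\Big[\sum_{j<n\le\kappa_j}d_n^2\,\Big|\,\mathcal F_j\Big]=R_j-\mathbf E[R_{\kappa_j}\mid\mathcal F_j]\le\gamma_j\,\mathbf E[T_{\kappa_j}-T_j\mid\mathcal F_j].$$

It follows that

$$\mathbf Eh_\tau^2=\sum_{j<m}\mathbf E\Big[\frac{\mathbb I(H_j)}{\gamma_j+1/m}\sum_{j<n\le\kappa_j}d_n^2\Big]\le\sum_{j<m}\mathbf E\big[\mathbb I(H_j)(T_{\kappa_j}-T_j)\big]=\mathbf ET_\tau.$$

To obtain boundedness, choose a bounded, centered, $\mathcal F_m$-measurable $h'$ with $\|h-h'\|_2\le\delta$. As $\mathcal F_0$ is trivial, either $\tau=0$ a.s. or $\mathbf ET_\tau\ge1$. In both cases $\|h'_\tau\|_2\le(1+\delta)(\mathbf ET_\tau)^{1/2}$. So $h'/(1+\delta)$ has all the required properties when $\delta$ is small. □

*Proof of Theorem 3.* For the upper bound, assume that $K_*<\infty$. The stated estimator satisfies $\mathbf E[Z\mid\mathcal F_\infty]=Y$, so it is unbiased under each $\mathbf Q\in\mathcal N_\eta$. Its variance and its expected work under $\mathbf Q$ are each at most $1+\eta$ times their values under $\mathbf P$. Average $\lfloor c/((1+\eta)\mathbf ET_N)\rfloor$ copies and apply Theorem 2.

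For the lower bound, take $k$ and $h$ from Proposition 2. Let $b=\|h\|_\infty$ and $0<\epsilon_0\le\eta/b$. For $|\epsilon|\le\epsilon_0$ put $d\mathbf Q_\epsilon=(1+\epsilon h)\,d\mathbf P$, and write $\mathbf E_\epsilon$ for the corresponding expectation. The target is $\alpha(\epsilon)=\alpha+\epsilon\mathbf E[hY]$.

Fix an algorithm with expected work at most $c$ on $\mathcal N_\eta$ and with finite worst-case mean square error $\mathcal E$. Its *transcript* consists of its internal randomness, its moves and the entries revealed. Let $N_i$ be the number of entries revealed in run $i$, and let a superscript $i$ denote evaluation on that run. A move that reveals the $n$'th entry of run $i$ has conditional likelihood ratio $(1+\epsilon h^i_n)/(1+\epsilon h^i_{n-1})$. The algorithm stops a.s. under every $\mathbf Q_\epsilon$. Hence the likelihood ratio of the transcript is the finite product

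$$L_\epsilon=\prod_i(1+\epsilon h^i_{N_i}),$$

and

$$\partial_\epsilon\log L_\epsilon=\sum_i\ell^i_{N_i},\qquad\text{where }\ \ell_n=\frac{h_n}{1+\epsilon h_n}.$$

Under $\mathbf Q_\epsilon$, $(\ell_n)$ is a bounded martingale with $\ell_0=0$. Accumulated move by move, $\partial_\epsilon\log L_\epsilon$ is thus a martingale with bounded increments, stopped after at most $W$ moves. Its second moment is the expected sum of its squared increments.

We group these increments by run. Given the other runs and the internal randomness, $N_i$ is a stopping time for run $i$, since the decision to reveal an entry uses only the earlier entries of that run. Consequently,

$$\mathbf E_\epsilon(\partial_\epsilon\log L_\epsilon)^2=\sum_i\mathbf E_\epsilon(\ell^i_{N_i})^2.$$

For any finite stopping time $\tau$, (16) gives

$$\mathbf E_\epsilon\ell_\tau^2=\mathbf E\frac{h_\tau^2}{1+\epsilon h_\tau}\le\frac{\mathbf ET_\tau}{1-\epsilon_0b}\le\frac{\mathbf E_\epsilon T_\tau}{(1-\epsilon_0b)^2}.$$

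Apply this conditionally to each $N_i$. Since $W=\sum_iT_{N_i}$, we conclude that

$$\mathbf E_\epsilon(\partial_\epsilon\log L_\epsilon)^2\le c/(1-\epsilon_0b)^2.\tag{17}$$

Now give $\epsilon$ the prior density $\psi(\epsilon)=\epsilon_0^{-1}\cos^2(\pi\epsilon/(2\epsilon_0))$ on $[-\epsilon_0,\epsilon_0]$. It vanishes at the endpoints and satisfies $\int(\psi')^2/\psi=\pi^2/\epsilon_0^2$. For each transcript, $L_\epsilon$ is a polynomial in $\epsilon$, and integration by parts gives

$$\int(\hat\alpha-\alpha(\epsilon))\,\partial_\epsilon(\psi L_\epsilon)\,d\epsilon=\mathbf E[hY]\int\psi L_\epsilon\,d\epsilon.$$

Take expectations under $\mathbf P$, so that the right side becomes $\mathbf E[hY]$. On the left, write $\partial_\epsilon(\psi L_\epsilon)=(\psi'/\psi+\partial_\epsilon\log L_\epsilon)\psi L_\epsilon$. The Cauchy-Schwarz and Minkowski inequalities, together with (17), yield

$$k\le\sqrt{\mathcal E}\,\Big(\frac\pi{\epsilon_0}+\frac{\sqrt c}{1-\epsilon_0b}\Big).$$

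Thus $\liminf_cc\,\mathcal R(c,\eta)\ge k^2(1-\epsilon_0b)^2$. Let $\epsilon_0\downarrow0$ and then $k\uparrow K_*$. □

The optimal estimator depends on $\mathbf P$, as does the optimal independent index. Under the hypotheses of Rhee and Glynn, however, it can be approached within a fixed list of estimators.

Let $(a_n)$ be a positive deterministic rule. Call a function *elementary* if it is a finite rational linear combination of indicators of boxes with rational or infinite endpoints. A *design* consists of an integer $m$, elementary functions $\tilde Y_n$ of $(\xi_1,\dots,\xi_n)$ for $n\le m$, and elementary functions $S_n$ of $(\xi_1,\dots,\xi_{n-1})$ with $1=S_1\ge\dots\ge S_m>0$. For $n>m$ we put $\tilde Y_n=Y_n$ and $S_n=\min(S_m,a_n)$. There are countably many designs, and their definition does not involve $\mathbf P$.

**Proposition 3.** *Suppose that (1) holds and $\sum_nt_na_n<\infty$. Then, for every design, the estimator (4) built from $(\tilde Y_n)$ and $S$ is unbiased and has finite variance and finite expected work. The infimum of the work-variance product over all designs is $K_*^2$.*

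*Proof.* For $n<m$, $w_n$ is bounded. For $n\ge m$ we have $w_n\le1/a_{n+1}$ and $S_{n+1}\le a_{n+1}$. The first claim therefore follows from Theorem 1. By Theorem 2, $K_*$ is finite and every product is at least $K_*^2$.

Now drop the requirement that the functions be elementary. Take $\tilde Y_n=M_n$ and $S_n=\max(S_n^*,\delta)$ for $n\le m$, with $\delta\in(0,1)$ rational. By Theorem 1 and the inequality $\|Y-M_m\|_2\le\|Y-Y_m\|_2$, the variance is at most

$$\sum_{j\ge1}\mathbf E\big[d_j^2/S_{\min(j,m)}\big]+\sum_{n\ge m}\|Y-Y_n\|_2^2/a_{n+1}.$$

The first sum is at most $\sqrt{\gamma_0}K_*$, by (15). The expected work is at most $K_*/\sqrt{\gamma_0}+\delta T_m+\sum_{n>m}t_na_n$. Taking $m$ large and then $\delta$ small brings the product arbitrarily close to $K_*^2$.

With $m$ and $\delta$ fixed, approximate each $M_n$, $n\le m$, in $L^2$ by elementary functions. Approximate each $S_n$ in probability by elementary functions with values in $[\delta,1]$, and take running minima to preserve monotonicity. The variance and the work converge by dominated convergence, since $w_n\le1/\delta$ for $n<m$ and the bounds above hold for $n\ge m$. □

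By the strong law, a long enough pilot simulation selects a best member of any finite list of designs. Subsequent independent replicates are unbiased whichever member is selected. The length of the list needed to come within a given distance of $K_*^2$ does depend on $\mathbf P$.

## 5 SDE Implementation

Square root convergence does not require computing $M_n$ or $\gamma_n$. It is enough to have an observable error bound that is usually correct.

**Proposition 4.** *Let $e_n\in[0,\infty]$ be $\mathcal F_n$-measurable, and put $\zeta_n=(|Y-Y_n|-e_n)^+$. Let $a_n$ and $b_n$ be positive numbers such that (1) holds, $\|\zeta_n\|_2=O(b_n)$, and*

$$\sum_{n\ge1}\sqrt{t_{n+1}}\,b_n+\sum_{n\ge1}\mathbf E\min\big(\sqrt{t_{n+1}}\,e_n,\ t_{n+1}a_{n+1}\big)<\infty.\tag{18}$$

*Then*

$$S_1=1,\qquad S_{n+1}=\min\Big\{S_n,\ a_{n+1},\ \frac{e_n+b_n}{\sqrt{t_{n+1}}}\Big\}\tag{19}$$

*is a rule for which $Z$ is unbiased and has finite variance and finite expected work.*

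*Proof.* Denote the minimum in (18) by $\chi_n$. We have $t_{n+1}S_{n+1}\le\chi_n+\sqrt{t_{n+1}}\,b_n$. So the expected work is finite, and $S_n\to0$ a.s.

If $w_n>0$, the minimum in (19) is attained by its second or third entry. In the former case, $w_n\le1/a_{n+1}$. In the latter, $\chi_n=\sqrt{t_{n+1}}\,e_n$ and $w_n\le\sqrt{t_{n+1}}/(e_n+b_n)$. Since $(Y-Y_n)^2\le2e_n^2+2\zeta_n^2$, in all cases

$$(Y-Y_n)^2w_n\le\frac{(Y-Y_n)^2}{a_{n+1}}+2\chi_n+\frac{2\sqrt{t_{n+1}}\,\zeta_n^2}{b_n}.$$

The expectations of the right side are summable, and Theorem 1 applies. □

We apply this to $Y=f(X(1))$, where $X$ solves (2). Integral functionals can be included by enlarging the state. Let $X^{(n)}$ be an $\mathcal F_n$-measurable approximation to $X(1)$, with $t_n=2^n$, and assume that

$$\|X^{(n)}-X(1)\|_k=O(2^{-pn})\qquad\text{for every }k<\infty.\tag{20}$$

The standard example is the Milstein scheme for commutative noise, for which $p=1$ under the usual smoothness conditions (Kloeden and Platen 1992). We assume no ellipticity.

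Let $f_A=\max(-A,\min(f,A))$. We assume that, for $A\ge1$ and $0<r\le1$, we can evaluate at unit cost a bound $\omega(x,r,A)\le2A$ such that

$$\sup_{|y-x|\le r}|f_A(y)-f_A(x)|\le\omega(x,r,A),\qquad \mathbf E\sup_{|x-X(1)|\le r}\omega(x,r,A)\le CAr.\tag{21}$$

Every Lipschitz $f$ satisfies (21). So does $f=\varphi\circ v$ whenever $v$ is real-valued and $L$-Lipschitz, $v(X(1))$ has a bounded density, and $\varphi$ is monotone on each of finitely many intervals covering the line. To see this, let $\omega$ be the oscillation of $\varphi_A$ on $[v(x)-Lr,v(x)+Lr]$. The total variation of $\varphi_A$ is $O(A)$. Hence its oscillation on $[z-2Lr,z+2Lr]$ has integral $O(Ar)$ with respect to $z$. The function $\varphi$ may have infinitely many jumps, and it may have poles.

**Theorem 4.** *Assume (20) and (21), and suppose that $\mathbf E|f(X(1))|^q<\infty$ for some $q\in(2,\infty)$ with*

$$p(1-1/q)>1/2.\tag{22}$$

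*Then a rule of the form (19) gives an unbiased estimator of $\mathbf Ef(X(1))$ with finite variance and finite expected work. In particular, any $q>2$ suffices when $p=1$, and any $p>1/2$ suffices when $f$ is bounded.*

*Proof.* Choose $p'<p$ with $p'(1-1/q)>1/2$, and put

$$r_n=2^{-p'n},\qquad A_n=r_n^{-1/q},\qquad Y_n=f_{A_n}(X^{(n)}),\qquad\omega_n=\omega(X^{(n)},r_n,A_n).$$

Let $e_n=\omega_n$ if $|Y_n|+\omega_n<A_n$, and let $e_n=\infty$ otherwise. Take $a_{n+1}=n^2r_n^{1-2/q}$ and $b_n=2^{-n}$. We verify the hypotheses of Proposition 4.

Let $G_n=\{|X^{(n)}-X(1)|\le r_n\}$. By (20) and Markov's inequality, $\mathbf P(G_n^c)=O(2^{-jn})$ for every $j$. By (21),

$$\mathbf E\omega_n\le CA_nr_n+2A_n\mathbf P(G_n^c)=O(r_n^{1-1/q}).$$

On $G_n$ we have $|f_{A_n}(X(1))-Y_n|\le\omega_n$. If also $e_n<\infty$, then $|f_{A_n}(X(1))|<A_n$, so that $f_{A_n}(X(1))=Y$. Hence $\zeta_n\le(|Y|+A_n)\mathbb I(G_n^c)$, and Hölder's inequality gives $\|\zeta_n\|_2=O(b_n)$. Moreover,

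$$\|Y-Y_n\|_2^2\le2A_n^{2-q}\mathbf E|Y|^q+4A_n\mathbf E\omega_n+8A_n^2\mathbf P(G_n^c)=O(r_n^{1-2/q}).$$

This proves both that $Y_n\to Y$ in $L^2$ and that (1) holds.

On $G_n\cap\{e_n=\infty\}$ we have $|Y|+2\omega_n\ge A_n$. Therefore

$$\mathbf P(e_n=\infty)\le\mathbf P(G_n^c)+(2/A_n)^q\,\mathbf E|Y|^q+4\mathbf E\omega_n/A_n=O(r_n).$$

The $n$'th term of the second sum in (18) is consequently

$$O\big(2^{n/2}r_n^{1-1/q}+n^22^nr_n^{2-2/q}\big),$$

which is summable by the choice of $p'$. The first sum is also finite. □

For indicator payoffs, refining near the discontinuity is the idea of Elfverson et al. (2016) and Haji-Ali et al. (2022), and we do not claim the square root rate in that case as new. The next example shows how far Theorem 4 reaches beyond condition (1).

**Example 1.** Let $\Xi$ be a non-degenerate centered Gaussian rv. Suppose that its conditional means $\Xi_n=\mathbf E[\Xi\mid\mathcal F_n]$ are non-degenerate Gaussian for $n\ge1$. Suppose also that, given $\mathcal F_n$, the error $\Xi-\Xi_n$ is $N(0,\sigma_n^2)$, with $\sigma_n$ deterministic and of order $2^{-pn}$. The case $p=1$ arises from the SDE $dX_1=dB$, $dX_2=X_1\,dt$, started at zero. There $\Xi=X_2(1)$, the run reveals $B$ on successive dyadic grids, and $\sigma_n^2=4^{-n}/12$.

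Take $Y=|\Xi|^{-\beta}$ with $0<\beta<1/2$. Then (21) holds, and $Y\in L^q$ for all $q<1/\beta$. The event $\{|\Xi_n|\le\sigma_n\}$ has probability of order $\sigma_n$. On this event, scaling shows that $s_n$ is at least a constant multiple of $\sigma_n^{-\beta}$. Thus, for some $\delta>0$,

$$\|s_n\|_2\ge\delta\,2^{-p(1/2-\beta)n},\qquad\mathbf Es_n\ge\delta\,2^{-p(1-\beta)n}.$$

For $p=1$, the first inequality shows that *every* adapted sequence of approximations has strong order at most $1/2-\beta$, which can be arbitrarily close to zero. By (14), no independent index gives a coupled-sum estimator with both finite variance and finite expected work. Theorem 4 gives both for every $\beta<1/2$.

If instead $p(1-1/q)<1/2$, choose $\beta<1/q$ with $p(1-\beta)<1/2$. The second inequality and Proposition 1 give $K_*=\infty$. By Theorem 3, the threshold $1/2$ in (22) cannot be lowered for black-box methods that rely only on (20), (21) and the moment bound.

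## References

Baldursson, F. M., I. Karatzas. 1997. Irreversible investment and industry equilibrium. *Finance and Stochastics* **1** 69–89.

Blanchet, J., J. Jin, H. Liu. 2026. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Blanchet, J., F. Zhang. 2020. Exact simulation for multivariate Itô diffusions. *Advances in Applied Probability* **52** 1003–1034.

Chow, Y. S., H. Robbins, D. Siegmund. 1971. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, Boston.

Cui, Z., C. Lee, L. Zhu, Y. Zhu. 2021. On the optimal design of the randomized unbiased Monte Carlo estimators. *Operations Research Letters* **49** 477–484.

Elfverson, D., F. Hellman, A. Målqvist. 2016. A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA Journal on Uncertainty Quantification* **4** 312–330.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* **56** 607–617.

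Giles, M. B., L. Szpruch. 2014. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability* **24** 1585–1620.

Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59–79.

Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* **41** 148–177.

Glynn, P. W., W. Whitt. 1992. The asymptotic efficiency of simulation estimators. *Operations Research* **40** 505–520.

Haji-Ali, A.-L., J. Spence, A. L. Teckentrup. 2022. Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis* **60** 2125–2149.

He, J., C. Zheng. 2026. Error analysis and optimal sample allocation for randomized unbiased estimation: the single term estimator. arXiv:2610.36699.

Kahalé, N. 2020. Randomized dimension reduction for Monte Carlo simulations. *Management Science* **66** 1421–1439.

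Kloeden, P. E., E. Platen. 1992. *Numerical Solution of Stochastic Differential Equations*. Springer, Berlin.

McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* **17** 301–315.

Rhee, C.-H., P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* **63** 1026–1043.

Robins, J. M., A. Rotnitzky, L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89** 846–866.

Schaden, D., E. Ullmann. 2020. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* **8** 601–635.

Tsiatis, A. A. 2006. *Semiparametric Theory and Missing Data*. Springer, New York.

Vihola, M. 2018. Unbiased estimators and multilevel Monte Carlo. *Operations Research* **66** 448–462.

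Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2** 1024–1033.
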